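\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{definition}[1]{\begin{trivlist}
\item[\hskip\labelsep{\bfseries #1:}]}{\end{trivlist}}
\newenvironment{remark}{\begin{trivlist}
\item[\hskip\labelsep{\bfseries Remark}]}{\end{trivlist}}

\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tmu}{\tilde{\mu}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{\bf A Sharp Equivalence Theorem for\\
Dependent Normalized Random Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
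This paper determines when a chain of dependent Normalized Random
Measures (NRMs), built by superposition, subsampling and point
transition, can be generated from the normalized measures themselves.
The Equivalence Theorem of Chen, Buntine and Ding identifies a recursion
on NRMs with one on completely random measures, but it assumes constant
acceptance rates, and its NRM recursion still uses the unnormalized
total masses. We allow arbitrary non-degenerate rates and show that the
NRMs form a Markov chain, so that the masses can be eliminated, exactly
when the total mass is a function of the NRM. We then give an optimal
growth condition on the L\'evy measure for this, and a necessary and
sufficient integral test in the self-decomposable case. Normalized
generalized Gamma chains are Markov, whereas Dirichlet chains are not
Markov of any order. Finally, we show that in general every finite
order occurs, with a phase transition given by Shepp's covering
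criterion.
\end{abstract}

\tableofcontents

\section{Introduction}

This paper sharpens the Equivalence Theorem for dependent Normalized
Random Measures (NRMs) of Chen, Buntine and Ding~\cite{CBD12}, which
underlies the dynamic topic model of~\cite{CDB12}. For a constant
acceptance rate $q$, that theorem says that the recursion
\begin{equation}\label{eq:source}
 \mu'_m=T(S^q(\mu'_{m-1}))\oplus\mu_m
\end{equation}
gives the same result as running the corresponding recursion on
completely random measures (CRMs) and normalizing afterwards. However,
the superposition $\oplus$ weights its arguments by their
\emph{unnormalized} masses, so (\ref{eq:source}) carries the total mass
of the CRM from step to step. We find exactly when this mass can be
dispensed with.

Dependent nonparametric priors were formalized by
MacEachern~\cite{Mac99}. Lin {\it et al.}~\cite{LGF10} introduced the
three operations for Dirichlet processes, and obtained a Markov chain
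by drawing fresh Dirichlet weights at each superposition. Later work
treats general subsampling of CRMs~\cite{FFRW13}, thinned and mixed
NRMs~\cite{CRBT13}, and NRMs with a shared component~\cite{LNP14}. These
constructions are all made before normalizing. To our knowledge it has
not been determined when the normalized chain is Markov. For branching
processes, where a time change is allowed, the analogous question was
answered in~\cite{BBC05}.

The closest results concern a single NRM. The total mass of a stable or
generalized Gamma CRM can be computed from its normalized
weights~\cite{PY97,Pit03}. That of a Gamma CRM is independent of them,
and rescaling a Gamma-like CRM gives an equivalent
law~\cite{TVY01,RYZ08}. We locate the boundary between these two
behaviours and show that it governs the chain. For non-degenerate
acceptance rates, which may vary with time and location, our results
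are as follows.
\begin{itemize}
\item The NRMs are Markov of order $r$ if and only if $r$ consecutive
 NRMs determine the total mass. In that case the recursion can be run,
 path by path, without storing any mass.
\item This holds with $r=1$ whenever the jump intensity $\rho$ satisfies
 $\int_0^{1/e}\rho(\dd t)/\log^2t=\infty$. No regularity is needed, the
 growth condition cannot be weakened, and it extends to networks.
\item If $k(t)=t\rho(t)$ is nonincreasing near zero, the chain is Markov
 when $\int_{0+}(\sqrt{k(t/2)}-\sqrt{k(t)})^2\,\dd t/t$ diverges.
 Otherwise it is not Markov of any order.
\item Without monotonicity, every least order $r$ occurs.
\item A stationary chain that is not Markov of order $r$ has a law
 singular to that of every Markov chain of order $r$.
\end{itemize}

We first collect background in Section~\ref{sec:bg} and set up the
operations in Section~\ref{sec:ops}. Tests for recovering the total mass
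are developed in Section~\ref{sec:rec}. The main theorem,
Theorem~\ref{thm:main}, and its consequences are then given in
Section~\ref{sec:equiv}. All proofs are in Appendix~\ref{sec:proof}.

\section{Background}\label{sec:bg}

This section fixes notation and states the known results that we use.

\subsection{Completely random measures and their normalization}

Let $\X$ be a Polish space and $\R^+=(0,\infty)$. We write $|\xi|$ for
the total mass of a measure $\xi$, and call a measure \emph{diffuse} if
it has no atoms.

\begin{definition}{CRMs and NRMs}
A \emph{L\'evy measure} is an infinite measure $\nu$ on $\R^+\times\X$
with $\int\min(t,1)\,\nu(\dd t,\dd x)<\infty$ and
$\nu(\R^+\times\{x\})=0$ for all $x$. If $\{(J_i,x_i)\}$ is a Poisson
process with mean measure $\nu$, the associated CRM and
NRM~\cite{RLP03} are
\[
 \tmu=\sum_iJ_i\delta_{x_i},\qquad \mu=\tmu/|\tmu|.
\]
The $J_i$ are the \emph{jumps} and the $J_i/|\tmu|$ are the
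\emph{weights}. The CRM is \emph{homogeneous} if
$\nu=M\rho(\dd t)H(\dd x)$, with mass parameter $M>0$ and base
distribution $H$. A density of $\rho$ is called a L\'evy density and is
also written $\rho$.
\end{definition}

Almost surely $0<|\tmu|<\infty$ and the $x_i$ are distinct. The density
$\rho(t)=t^{-1}e^{-t}$ gives the Dirichlet process. In that case
$|\tmu|$ is Gamma distributed with shape $M$ and is independent of
$\mu$~\cite{Fer73,TVY01}. The density
$\rho(t)=at^{-1-a}e^{-t}/\Gamma(1-a)$, with $0<a<1$, gives the
normalized generalized Gamma (NGG).

\subsection{Facts about Poisson processes}

We use the marking, mapping and superposition theorems and the
multivariate Mecke formula~\cite{LP17}. We also use Campbell's formulas:
the sum of $f\ge0$ over a Poisson process with mean measure $\nu$ has
mean $\int f\,\dd\nu$ and, when this is finite, variance
$\int f^2\,\dd\nu$. The next result is needed only for
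Theorem~\ref{thm:gaps}.

\begin{proposition}[Shepp~\cite{She72}]\label{prop:shepp}
Let $\{(x_i,\ell_i)\}$ be a Poisson process on $\R\times\R^+$ with mean
measure $\dd x\,\kappa(\dd\ell)$, where $\kappa$ is locally finite. The
open intervals $(x_i,x_i+\ell_i)$ cover $\R$ almost surely if and only if
\[
 \int_0^1\exp\left\{\int(\ell-u)_+\,\kappa(\dd\ell)\right\}\dd u=\infty .
\]
\end{proposition}

\section{Operations}\label{sec:ops}

This section defines the chain and describes what can be read from
several consecutive NRMs.

\subsection{Operations on CRMs and NRMs}

\begin{definition}{Subsampling and point transition}
Let $\xi$ be a finite discrete measure. For measurable $q:\X\to[0,1]$,
the measure $\tilde S^q(\xi)$ keeps each atom $x$ independently with
probability $q(x)$. For a probability kernel $\mathcal T$, the measure
$\tilde T(\xi)$ moves each atom $x$ independently to a draw from
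$\mathcal T(x,\cdot)$. The operations $S^q$ and $T$ on NRMs are the
same, followed by normalization.
\end{definition}

All kernels are assumed to map finite diffuse measures to diffuse
measures, so that distinct Poisson points do not merge. Take independent
CRMs $\tmu_m$ with L\'evy measures $\nu_m$, called the
\emph{innovations}, together with rates $q_m(\cdot)$ and kernels
$\mathcal T_m$. The \emph{chain} is
\begin{equation}\label{eq:crm}
 \tmu'_1=\tmu_1,\qquad
 \tmu'_{m+1}=\tilde T_{m+1}(\tilde S^{q_{m+1}}(\tmu'_m))+\tmu_{m+1}.
\end{equation}
Put $Z_m=|\tmu'_m|$, $\mu'_m=\tmu'_m/Z_m$ and $N_m=|\tmu_m|$. Let
$s_{m+1}$ be the total weight of the atoms of $\mu'_m$ that are kept.
Normalizing (\ref{eq:crm}) gives
\begin{equation}\label{eq:nrm}
 \mu'_{m+1}=
 \frac{s_{m+1}Z_m\,T_{m+1}(S^{q_{m+1}}(\mu'_m))+N_{m+1}\,\mu_{m+1}}
      {s_{m+1}Z_m+N_{m+1}},
\end{equation}
where the first term is zero if $s_{m+1}=0$. This is (\ref{eq:source})
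with its weights written out. Apart from $\mu'_m$ and fresh randomness,
its only input is $Z_m$.

\subsection{Paths and windows}

Mark each Poisson point of each innovation with its \emph{path}
$\omega=(\omega_1,\omega_2,\ldots)$. Here $\omega_m\in\X$ is its
location at time $m$, and $\omega_m=\partial$ if it is not yet born or
has already been rejected. The point is \emph{alive} at time $m$ if
$\omega_m\ne\partial$. Let $\Pi$ be the set of all pairs $(J,\omega)$.

For $j\le m$ let $Q_{j,m}$ be the product of the kernels
$q_i(x)\mathcal T_i(x,\dd y)$ over $i=j+1,\ldots,m$, with $Q_{m,m}$ the
identity. Factor it as
$Q_{j,m}(x,\dd y)=q_{j,m}(x)\mathcal T_{j,m}(x,\dd y)$, where
$q_{j,m}(x)=Q_{j,m}(x,\X)$. The following routine lemma removes the need
for constant rates.

\begin{lemma}[Normal form for arbitrary rates]\label{lem:normal}
$\Pi$ is a Poisson process. For each $m$, the measure $\tmu'_m$ is
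distributed as
$\sum_{j\le m}\tilde T_{j,m}(\tilde S^{q_{j,m}}(\tmu_j))$, and it is a
CRM with L\'evy measure
\[
 \nu'_m(\dd t,\dd y)=\sum_{j\le m}\int_{x\in\X}
   \nu_j(\dd t,\dd x)\,Q_{j,m}(x,\dd y).
\]
\end{lemma}

For a constant $q$ and a fixed kernel, $q_{j,m}=q^{m-j}$ and
$\mathcal T_{j,m}=\mathcal T^{m-j}$. Normalizing then gives the mixture
formula of~\cite{CBD12}, with each $\mu_j$ there read as subsampled.

\begin{definition}{Window measure}
For $l\le m$ let $\tmu_{l:m}=\sum J\delta_{(\omega_l,\ldots,\omega_m)}$,
summed over the points of $\Pi$ alive at some time in $\{l,\ldots,m\}$.
This is a CRM on $(\X\cup\{\partial\})^{m-l+1}$, with NRM $\mu_{l:m}$.
In particular $\tmu_{m:m}=\tmu'_m$.
\end{definition}

Suppose $\nu_j=M_j\rho(\dd t)H_j(\dd x)$ for a common $\rho$. Paths do
not depend on jumps, so $\tmu_{l:m}$ is homogeneous with the same $\rho$
and with mass parameter
\begin{equation}\label{eq:winmass}
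 M_{l:m}=\sum_{j\le l}M_j\int q_{j,l}\,\dd H_j+\sum_{l<j\le m}M_j .
\end{equation}

\begin{definition}{Proper chain}
The chain is \emph{proper} if for every $m$ the measure
$\nu_m(\dd t,\X)$ is diffuse, $\int q_{m+1}\,\dd\nu'_m=\infty$ and
$\int(1-q_{m+1})\,\dd\nu'_m>0$.
\end{definition}

Thus infinitely many atoms survive each step, and rejection is possible.
Homogeneous innovations with L\'evy densities give a proper chain
whenever $0<q_m(x)<1$ for all $m$ and $x$.

\begin{lemma}[Linking consecutive NRMs]\label{lem:link}
In a proper chain, $(\mu'_l,\ldots,\mu'_m)$ and $\mu_{l:m}$ are almost
surely measurable functions of each other.
\end{lemma}

\section{Recovering the Total Mass}\label{sec:rec}

This section studies when normalizing a single random measure loses no
information.

\begin{definition}{Recoverable random measure}
A random measure $\tmu$ with $0<|\tmu|<\infty$ is \emph{recoverable} if
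$|\tmu|=\zeta(\mu)$ almost surely for some measurable function
$\zeta>0$.
\end{definition}

In that case, for every $c>0$, almost surely
\begin{equation}\label{eq:scale}
 |\xi|\big/\zeta(\xi/|\xi|)=c\qquad\text{for }\xi=c\tmu .
\end{equation}
Hence the laws of the measures $c\tmu$ are pairwise singular. In the
other direction we use the following lemma. Its application to linear
statistics of small variance follows the approach to rigidity of point
processes in~\cite{GP17}.

\begin{lemma}[Monotone statistics]\label{lem:test}
Suppose that for every $b>1$ there are measurable real functionals $L_n$
of a finite measure such that:
\begin{enumerate}
\item $\Delta_n=\E L_n(b\tmu)-\E L_n(\tmu)$ is positive and finite, and
 \[
  \sum_n\frac{\Var L_n(\tmu)+\Var L_n(b\tmu)}{\Delta_n^2}<\infty;
 \]
\item for each pair $0<c\le c'$, the variable $L_n(c\tmu)$ is
 stochastically at most $L_n(c'\tmu)$ for all large $n$.
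\end{enumerate}
Then $\tmu$ is recoverable.
\end{lemma}

\begin{lemma}[Homogeneous case]\label{lem:hom}
For a recoverable homogeneous CRM, $\zeta$ can be taken to depend on the
weights only. Thus recoverability is a property of $M\rho$. If $M\rho$
is recoverable, so is $M'\rho$ for every $M'>M$.
\end{lemma}

\subsection{Two integral tests}

The first test covers every self-decomposable homogeneous CRM, that is,
every one for which $t\rho(t)$ is nonincreasing.

\begin{theorem}[Exact test]\label{thm:exact}
Let $\nu(\dd t,\dd x)=k(t,x)\,t^{-1}\dd t\,H(\dd x)$, let $t_0>0$, and
put
\begin{equation}\label{eq:I}
 I=\int_\X\int_0^{t_0}\left(\sqrt{k(t/2,x)}-\sqrt{k(t,x)}\right)^2
   \frac{\dd t}{t}\,H(\dd x).
\end{equation}
If $I<\infty$, the CRM is not recoverable. If $I=\infty$ and every
$k(\cdot,x)$ is nonincreasing on $(0,t_0]$, it is recoverable.
\end{theorem}

The first half is an application of the classical Hellinger criterion
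for Poisson laws; see~\cite{Tak90}. The second half needs more than that
criterion, because uncountably many scales must be separated at once.
The next test assumes neither a density nor monotonicity.

\begin{theorem}[Optimal growth test]\label{thm:growth}
Let $\bar\nu(\dd t)=\nu(\dd t,\X)$. The CRM is recoverable if
\begin{equation}\label{eq:growth}
 \int_0^{1/e}\frac{\bar\nu(\dd t)}{\log^2t}=\infty .
\end{equation}
If the integral is finite, there is a L\'evy density $\rho^*$ with
$\int_t^\infty\rho^*(u)\,\dd u\ge\bar\nu[t,\infty)$ for all
$t\le e^{-4}$, such that $M\rho^*$ is recoverable for no $M$.
\end{theorem}

\begin{remark}
If $k(t)=(\log1/t)^\gamma$ near zero, with $\gamma\ge0$, the CRM is
recoverable exactly when $\gamma\ge1$. The threshold is therefore far
below the power laws. For the NGG an explicit $\zeta$ is
known~\cite{PY97,Pit03}: writing $w_{(n)}$ for the $n$-th largest
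weight,
\begin{equation}\label{eq:ngg}
 \zeta(\mu)=\lim_{n\to\infty}\frac1{w_{(n)}}
   \left(\frac{M}{n\,\Gamma(1-a)}\right)^{1/a}.
\end{equation}
\end{remark}

\subsection{A critical mass parameter}

Neither test depends on the value of $M$. In general, recoverability
does.

\begin{theorem}[L\'evy densities with gaps]\label{thm:gaps}
Let $1\ge\ell_1\ge\ell_2\ge\cdots>0$ tend to zero. Put
$G=\bigcup_{n\ge1}(4^n,4^n+\ell_n)$, $K(u)=\sum_n(\ell_n-u)_+$ and
\[
 \rho(t)=t^{-1}\,1(t<1,\ \log(1/t)\notin G).
\]
Then $M\rho$ is recoverable if and only if
$\int_0^1e^{MK(u)}\dd u=\infty$. For $\ell_n=1/n$ this holds if and only
if $M\ge1$.
\end{theorem}

\begin{remark}
For $\ell_n=1/n$, the $n$-th gap contributes at least $M/n$ to $I$ once
$n$ is large. So $I=\infty$ for every $M$, and monotonicity cannot be
dropped from Theorem~\ref{thm:exact}. We do not have one explicit test
for all L\'evy measures. Any such test would have to contain Shepp's
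criterion as a special case.
\end{remark}

\section{Equivalence and Markov Properties}\label{sec:equiv}

This section gives the main theorem, and then applies it to networks,
stationary chains and Dirichlet processes.

\subsection{The equivalence theorem}

The sequence $(\mu'_m)$ is \emph{Markov of order $r$} if, for every
$m>r$, $\mu'_{m+1}$ is conditionally independent of
$\mu'_1,\ldots,\mu'_{m-r}$ given $\mu'_{m-r+1},\ldots,\mu'_m$. When this
fails, no recursion of any form that uses only the last $r$ NRMs and
fresh randomness has the correct law.

\begin{theorem}[Sharp Equivalence Theorem]\label{thm:main}
For a proper chain and an integer $r\ge1$, the following are equivalent.
\begin{itemize}
\item[(a)] For every $m>r$, the recursion (\ref{eq:nrm}) holds almost
 surely with $Z_m$ replaced by a measurable function of
 $\mu'_{m-r+1},\ldots,\mu'_m$.
\item[(b)] The sequence $(\mu'_m)$ is Markov of order $r$.
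\item[(c)] For every $m>r$, the CRM $\tmu_{m-r+1:m}$ is recoverable.
\end{itemize}
Furthermore:
\begin{itemize}
\item[(i)] Suppose every $\nu_m$ satisfies (\ref{eq:growth}). Then,
 whether or not the chain is proper, $Z_m$ is a function of $\mu'_m$ and
 $N_m$ is a function of $\mu_m$ for all $m\ge1$. So (\ref{eq:nrm}) is a
 recursion in NRMs alone, and (a)--(c) hold with $r=1$.
\item[(ii)] Suppose the innovations of a proper chain are homogeneous
 with a common L\'evy density $\rho$, and $k(t)=t\rho(t)$ is
 nonincreasing on $(0,t_0]$. Then (a)--(c) hold with $r=1$ if
 $I=\infty$, and for no $r$ if $I<\infty$.
\end{itemize}
\end{theorem}

The reason that (b) implies (c) is as follows. The past reveals the
ratio of the rejected mass to $Z_m$, and the future reveals the ratio of
the new mass to $Z_m$. Any remaining uncertainty about $Z_m$ makes these
two ratios dependent.

Part (i) extends to networks. There an atom can reach a node along
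several routes, so the measures need not be CRMs.

\begin{corollary}[Networks]\label{cor:net}
On a finite directed acyclic graph let
\[
 \tmu'_v=\tmu_v+\sum_{u\to v}\tilde T_{uv}(\tilde S^{q_{uv}}(\tmu'_u)),
\]
with arbitrary rates, independent randomness on the edges, and
independent innovations satisfying (\ref{eq:growth}). Then every
$\tmu'_v$ is recoverable. Hence $\mu'_v$ can be generated from $\mu_v$
and the NRMs at the parents of $v$.
\end{corollary}

\subsection{Stationary chains}

\begin{definition}{Stationary chain}
Fix a L\'evy density $\rho$, a constant $q\in(0,1)$ and a kernel
$\mathcal T$ leaving $H$ invariant. Take $\nu_1=M\rho(\dd t)H(\dd x)$
and $\nu_m=(1-q)\nu_1$ for $m\ge2$.
\end{definition}

This chain is proper. Also $\nu'_m=\nu_1$ for all $m$, so $(\tmu'_m)$ is
a stationary Markov chain.

\begin{corollary}[Every order occurs]\label{cor:order}
The NRMs of a stationary chain are Markov of order $r$ if and only if
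$M(1+(r-1)(1-q))\rho$ is recoverable. For the density of
Theorem~\ref{thm:gaps} with $\ell_n=1/n$, the least such order is
\[
 1+\left\lceil\frac{(1/M-1)_+}{1-q}\right\rceil .
\]
\end{corollary}

A failure of the Markov property can be detected from a single path.

\begin{theorem}[Markov or singular]\label{thm:sing}
Suppose the NRMs of a stationary chain are not Markov of order $r$. Then
the law of $(\mu'_m)_{m\ge1}$ is singular to the law of every sequence
of random probability measures that is Markov of order $r$, whether
time-homogeneous or not.
\end{theorem}

\subsection{The Dirichlet case}

For the Dirichlet process $k(t)=e^{-t}$ and $I<\infty$, so a proper
chain is not Markov of any order. The normalized Gamma chain is
sometimes identified with the Markov chain of~\cite{LGF10}, for instance
in~\cite{FFRW13}. In the stationary case the two have the same one-time
marginals, but by Theorem~\ref{thm:sing} their path laws are mutually
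singular. One statistic of the normalized past is enough to restore the
Markov property.

\begin{proposition}[Exact Dirichlet recursion]\label{prop:dp}
Let $\nu_m=M_mt^{-1}e^{-t}\dd t\,H_m(\dd x)$. There are independent
variables $\beta_m\sim\mathrm{Beta}(M_m,M_1+\cdots+M_{m-1})$, $m\ge2$,
independent of $(\mu_j)_{j\ge1}$, such that with $R_1=1$,
\begin{align*}
 R_m&=(1-\beta_m)s_mR_{m-1}+\beta_m,\\
 \mu'_m&=\left(1-\frac{\beta_m}{R_m}\right)T_m(S^{q_m}(\mu'_{m-1}))
        +\frac{\beta_m}{R_m}\,\mu_m .
\end{align*}
The pair $(\mu'_m,R_m)$ is a Markov chain. If the chain is proper, $R_m$
is a function of $\mu'_1,\ldots,\mu'_m$.
\end{proposition}

\begin{remark}
If $q_m\equiv1$ then $R_m\equiv1$, and if $q_m\equiv0$ the NRMs are
independent. Both chains are Markov although the Gamma CRM is not
recoverable. So neither condition on the rates in the definition of a
proper chain can be omitted from Theorem~\ref{thm:main}.
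\end{remark}

\begin{thebibliography}{FFRW13}
\small
\bibitem[BBC$^+$05]{BBC05} M.~Birkner, J.~Blath, M.~Capaldo,
A.~Etheridge, M.~M\"ohle, J.~Schweinsberg and A.~Wakolbinger.
Alpha-stable branching and beta-coalescents.
\emph{Electron. J. Probab.}, 10:303--325, 2005.
\bibitem[CBD12]{CBD12} C.~Chen, W.~Buntine and N.~Ding. Theory of
dependent hierarchical normalized random measures. arXiv:1205.4159, 2012.
\bibitem[CDB12]{CDB12} C.~Chen, N.~Ding and W.~Buntine. Dependent
hierarchical normalized random measures for dynamic topic modeling.
In \emph{ICML}, 2012.
\bibitem[CRBT13]{CRBT13} C.~Chen, V.~Rao, W.~Buntine and Y.~W. Teh.
Dependent normalized random measures. In \emph{ICML}, 2013.
\bibitem[Fer73]{Fer73} T.~S. Ferguson. A Bayesian analysis of some
nonparametric problems. \emph{Ann. Statist.}, 1:209--230, 1973.
\bibitem[FFRW13]{FFRW13} N.~J. Foti, J.~D. Futoma, D.~N. Rockmore and
S.~Williamson. A unifying representation for a class of dependent random
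measures. In \emph{AISTATS}, 2013.
\bibitem[GP17]{GP17} S.~Ghosh and Y.~Peres. Rigidity and tolerance in
point processes: Gaussian zeros and Ginibre eigenvalues.
\emph{Duke Math. J.}, 166:1789--1858, 2017.
\bibitem[Kah85]{Kah85} J.-P. Kahane. \emph{Some Random Series of
Functions}. Cambridge University Press, second edition, 1985.
\bibitem[LGF10]{LGF10} D.~Lin, E.~Grimson and J.~Fisher. Construction of
dependent Dirichlet processes based on Poisson processes.
In \emph{NIPS}, 2010.
\bibitem[LNP14]{LNP14} A.~Lijoi, B.~Nipoti and I.~Pr\"unster. Bayesian
inference with dependent normalized completely random measures.
\emph{Bernoulli}, 20:1260--1291, 2014.
\bibitem[LP17]{LP17} G.~Last and M.~Penrose. \emph{Lectures on the
Poisson Process}. Cambridge University Press, 2017.
\bibitem[Mac99]{Mac99} S.~N. MacEachern. Dependent nonparametric
processes. In \emph{ASA Proc. Section on Bayesian Statistical Science},
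1999.
\bibitem[Pit03]{Pit03} J.~Pitman. Poisson--Kingman partitions. In
\emph{Statistics and Science: A Festschrift for Terry Speed},
pages 1--34. IMS, 2003.
\bibitem[PY97]{PY97} J.~Pitman and M.~Yor. The two-parameter
Poisson--Dirichlet distribution derived from a stable subordinator.
\emph{Ann. Probab.}, 25:855--900, 1997.
\bibitem[RLP03]{RLP03} E.~Regazzini, A.~Lijoi and I.~Pr\"unster.
Distributional results for means of normalized random measures with
independent increments. \emph{Ann. Statist.}, 31:560--585, 2003.
\bibitem[RYZ08]{RYZ08} M.-K. von Renesse, M.~Yor and L.~Zambotti.
Quasi-invariance properties of a class of subordinators.
\emph{Stochastic Process. Appl.}, 118:2038--2057, 2008.
\bibitem[She72]{She72} L.~A. Shepp. Covering the line with random
intervals. \emph{Z. Wahrsch. Verw. Gebiete}, 23:163--170, 1972.
\bibitem[Tak90]{Tak90} Y.~Takahashi. Absolute continuity of Poisson
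random fields. \emph{Publ. RIMS, Kyoto Univ.}, 26:629--647, 1990.
\bibitem[TVY01]{TVY01} N.~Tsilevich, A.~Vershik and M.~Yor. An
infinite-dimensional analogue of the Lebesgue measure and distinguished
properties of the gamma process. \emph{J. Funct. Anal.}, 185:274--296,
2001.
\end{thebibliography}

\appendix
\section{Proofs}\label{sec:proof}

\begin{proof}[Proof of Lemma~\ref{lem:normal}]
Give each point of each innovation an independent path, which at step
$i$ survives with probability $q_i(x)$ and then moves by $\mathcal T_i$.
By marking and superposition, the result is a Poisson process. A point
born at time $j$ at $x$ lies in $\dd y$ at time $m$ with probability
$Q_{j,m}(x,\dd y)$. This gives the normal form and the mean measure
$\nu'_m$ of the points alive at time $m$.

The assumption on the kernels, applied to the finite measures
$\nu_j((\epsilon,\infty)\times\cdot)$, shows that
$\nu'_m(\R^+\times\{y\})=0$ for all $y$. So living points occupy
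distinct locations, and operating on points is the same as operating on
atoms. The construction therefore agrees with (\ref{eq:crm}). Finally
$\nu_m(\dd t,\X)\le\nu'_m(\dd t,\X)\le\sum_{j\le m}\nu_j(\dd t,\X)$, so
$\nu'_m$ is a L\'evy measure.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:link}]
To obtain $\mu'_j$ from $\mu_{l:m}$, restrict to
$\{\omega_j\ne\partial\}$, project to $\omega_j$ and normalize.

For the converse, consider the points born by time $m$. Their jumps have
a diffuse mean measure, so they are almost surely distinct. Take two
different ordered pairs $(a,b)$ and $(c,d)$ of these points, with
$a\ne b$ and $c\ne d$. In the equation $J_aJ_d/(J_bJ_c)=1$ some jump has
a nonzero exponent after cancellation, and so it is determined by the
others. By the Mecke formula, almost surely no such equation holds.
Hence each number other than $1$ is the ratio of at most one ordered
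pair of jumps.

Let $W_j$ be the set of weights of $\mu'_j$, for $l\le j<m$. An element
of $cW_j\cap W_{j+1}$ corresponds to a point $a$ alive at $j$ and a
point $b$ alive at $j+1$ with $J_b/J_a=cZ_{j+1}/Z_j$. So this set has at
most one element when $c\ne Z_j/Z_{j+1}$. When $c=Z_j/Z_{j+1}$ it is
infinite, since infinitely many points survive. This identifies
$Z_j/Z_{j+1}$ measurably among the countably many quotients of weights.

We can now express all weights of $\mu'_l,\ldots,\mu'_m$ in the common
form $J/Z_m$. Equal values at different times belong to the same point,
so each point's path through the window can be read off. This gives
$\tmu_{l:m}/Z_m$, and hence $\mu_{l:m}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Fix $b>1$. Let $\theta_n=\E L_n(\tmu)+\Delta_n/2$ and
\[
 B_b=\{\xi:\ L_n(\xi)\ge\theta_n\text{ for all large }n\}.
\]
By Chebyshev's inequality and the first condition, both
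$\PP(L_n(\tmu)\ge\theta_n)$ and $\PP(L_n(b\tmu)<\theta_n)$ are summable.
By the second condition and the Borel--Cantelli lemma,
$\PP(c\tmu\in B_b)$ is $0$ for each $c\le1$ and $1$ for each $c\ge b$.

Let $B=\bigcup_{j\ge1}B_{1+1/j}$. For each $c$, almost surely
$1(c\tmu\notin B)=1(c\le1)$. By Fubini's theorem,
$\int_0^\infty1(c\tmu\notin B)\,\dd c=1$ almost surely. Substituting
$z=c|\tmu|$ gives
\[
 |\tmu|=\int_0^\infty1(z\mu\notin B)\,\dd z,
\]
which is a measurable function of $\mu$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hom}]
Suppose $Z=f(W,U)$ almost surely, with $U$ independent of $(Z,W)$. By
Fubini's theorem, $Z=f(W,u)$ almost surely for some fixed $u$. For the
first claim take $Z=|\tmu|$, let $W$ be the ranked weights, and let $U$
be their locations, which are {\it i.i.d.}\ and independent of the jumps.

For the second claim, subsample a CRM with intensity $M'\rho$ at rate
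$q=M/M'$. The result has intensity $M\rho$, so
$|\tmu|=\zeta(S^q(\mu))/s$, where $s$ is the weight kept. Now take $U$
to be the Bernoulli variables attached to the ranked weights.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Write $\lambda(\dd t,\dd x)=t^{-1}\dd t\,H(\dd x)$ and
$k_c(t,x)=k(t/c,x)$. Then $c\tmu$ has L\'evy measure $k_c\lambda$, which
is finite on $\{t>\epsilon\}$ for every $\epsilon>0$.

Suppose $I<\infty$. Then $I^*=\int(\sqrt{k_2}-\sqrt k)^2\dd\lambda$,
taken over all $t$, is finite too. Let $P_1$ and $P_2$ be the laws of
$\tmu$ and $2\tmu$, and restrict them to the jumps above $\epsilon$.
Summing over the number of points, their Hellinger affinity is
\[
 e^{-\frac12\int(k+k_2)\dd\lambda}\sum_{n\ge0}\frac1{n!}
  \left(\int\sqrt{kk_2}\,\dd\lambda\right)^n
 =e^{-\frac12\int(\sqrt{k_2}-\sqrt k)^2\dd\lambda}\ge e^{-I^*/2},
\]
with integrals over $\{t>\epsilon\}$. By Cauchy--Schwarz, the affinity
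is at most $\sqrt{P_1(E)}+\sqrt{P_2(E^c)}$ for any event $E$ depending
on these points. If $P_1$ and $P_2$ were singular, approximating a
separating event by such events would make this bound arbitrarily small.
So they are not singular, and by (\ref{eq:scale}) the CRM is not
recoverable.

Now suppose that $I=\infty$ and $k$ is monotone. For $b>1$ let
$I(b)=\int_{t\le t_0}(\sqrt{k_b}-\sqrt k)^2\dd\lambda$. Monotonicity of
$k$ makes $I(b)$ nondecreasing in $b$. The triangle inequality and the
scale invariance of $\lambda$ give $I(b^2)\le4I(b)$. Since
$I(2)=\infty$, it follows that $I(b)=\infty$ for every $b>1$.

Fix $b>1$. On $\{t\le t_0\}$ put $\phi=(k_b-k)/(k_b+k)\in[0,1]$, with
$0/0=0$. Then
\begin{equation}\label{eq:phi}
 \phi\,(k_b-k)=\phi^2(k_b+k)\ge(\sqrt{k_b}-\sqrt k)^2 .
\end{equation}
We can therefore choose $t_0=\epsilon_1>\epsilon_2>\cdots\to0$ such that
$\phi_n=\phi\,1(\epsilon_{n+1}<t\le\epsilon_n)$ satisfies
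$2^n\le\int\phi_n(k_b-k)\,\dd\lambda<\infty$. Let $L_n(\xi)$ be the sum
of $\phi_n(J,x)$ over the atoms $J\delta_x$ of $\xi$. By Campbell's
formulas and (\ref{eq:phi}),
\[
 \Var L_n(\tmu)+\Var L_n(b\tmu)=\Delta_n\ge2^n .
\]
This is the first condition of Lemma~\ref{lem:test}. If $c\le c'$, then
$k_c\le k_{c'}$ on $\{t\le ct_0\}$, which contains the support of
$\phi_n$ for large $n$. As $\phi_n\ge0$, the superposition theorem gives
the second condition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:growth}]
Let $\phi(t)=1/\max(1,\log(1/t))$ and
$\phi_\epsilon(t)=\phi(t)1(t\ge\epsilon)$. Both are nondecreasing, and
(\ref{eq:growth}) says that $\int\phi^2\dd\bar\nu=\infty$. Fix $b>1$ and
put $C=1+1/\log b$. We claim that
\begin{equation}\label{eq:point}
 \phi_\epsilon(bt)^2\le
 C\left(\phi_\epsilon(bt)-\phi_\epsilon(t)\right)+1(bt>1/e).
\end{equation}
This is clear if $bt>1/e$ or $t<\epsilon$, since $0\le\phi\le1$.
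Otherwise $y=\log(1/(bt))\ge1$, and
\[
 \phi(bt)-\phi(t)=\frac{\log b}{y(y+\log b)}\ge\frac1{Cy^2},
\]
which proves the claim.

Let $L^\epsilon(\xi)$ be the sum of $\phi_\epsilon$ over the jumps of
$\xi$. Put
\[
 \Delta(\epsilon)=\E L^\epsilon(b\tmu)-\E L^\epsilon(\tmu),\qquad
 V(\epsilon)=\int\phi_\epsilon(bt)^2\,\bar\nu(\dd t)<\infty .
\]
The variances of $L^\epsilon(\tmu)$ and $L^\epsilon(b\tmu)$ are at most
$V(\epsilon)$. Integrating (\ref{eq:point}) gives
\[
 V(\epsilon)\le C\Delta(\epsilon)+\bar\nu(1/(eb),\infty).
\]
Under (\ref{eq:growth}), $V(\epsilon)\to\infty$ as $\epsilon\to0$. Hence
$\Delta(\epsilon)\to\infty$ and $V(\epsilon)/\Delta(\epsilon)^2\to0$.
Choose $\epsilon_n$ along which this ratio is summable. Since
$L^{\epsilon_n}(c\xi)$ is nondecreasing in $c$, Lemma~\ref{lem:test}
applies.

For the second statement let $\Lambda(y)=\bar\nu[e^{-y},\infty)$. By
Fubini's theorem,
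$\int_1^\infty\Lambda(y)y^{-3}\dd y=\frac12\int\phi^2\dd\bar\nu<\infty$.
Put $g(y)=0$ for $y\le1$, and
\[
 g(y)=3\int_1^y\sqrt{\Lambda(4u)u^{-3}}\,\dd u\quad(y>1),\qquad
 \rho^*(t)=t^{-1}g(\log(1/t))^2 .
\]
Then $A=\int g'(y)^2\dd y$ is finite. By Cauchy--Schwarz,
$g(y)^2\le Ay$ for $y\ge1$, so $\int t\rho^*(t)\,\dd t<\infty$. For
$y\ge4$ and $y/2\le v\le y$, integrating $g'$ over $[v/2,v]$ gives
\[
 g(v)^2\ge\frac{9\Lambda(2v)}{4v}\ge\frac{9\Lambda(y)}{4y}.
\]
So $\int_{e^{-y}}^\infty\rho^*\ge\int_{y/2}^yg^2\ge\Lambda(y)$. This is
the required domination, and it shows that $\rho^*$ has infinite mass.
Finally, for $M\rho^*$, Cauchy--Schwarz gives
\[
 I\le M\int_\R\left(g(y+\log2)-g(y)\right)^2\dd y\le MA\log^22<\infty .
\]
By Theorem~\ref{thm:exact}, $M\rho^*$ is not recoverable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gaps}]
The set $Y=\{\log(1/J_i)\}$ is a Poisson process of rate $M$ on
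$\R^+\setminus G$. Knowing the weights is the same as knowing
$Y+\log|\tmu|$.

Suppose the integral diverges. We show that almost surely $Y+s$ meets
$G$ for every $s\ne0$. Fix an integer $p\ge2$. Choose $n_0$ so that for
$n\ge n_0$ we have $\ell_n<1/p$, and the intervals $(4^n-p-2,4^n+p+2)$
are disjoint subsets of $\R^+$ that each meet $G$ only in the $n$-th
gap.

A point $y+s$ lies in the $n$-th gap exactly when $s\in(x,x+\ell_n)$,
where $x=4^n-y$. For $n\ge n_0$, the sets $(4^n-Y)\cap(-p-2,p+2)$ are
independent Poisson processes of rate $M$ on
$(-p-2,p+2)\setminus(-\ell_n,0)$. Complete each to a process of rate $M$
on $\R$ by adding independent points. The interval $(x,x+\ell_n)$ of an
added point misses the set $\{1/p\le|s|\le p\}$.

Apply Proposition~\ref{prop:shepp} with
$\kappa=M\sum_{n\ge n_0}\delta_{\ell_n}$. Omitting finitely many terms
changes $K$ by a bounded amount, so the intervals cover $\R$. Therefore
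the intervals coming from $Y$ cover $\{1/p\le|s|\le p\}$. Letting
$p\to\infty$ proves the assertion.

It follows that $\log|\tmu|$ is the only number $u$ such that
$\log(1/w)-u\notin G$ for every weight $w$. This number is a measurable
function of the weights. Indeed, since $G$ is open, a compact interval
contains a solution exactly when it contains one for the $n$ largest
weights for every $n$. So $M\rho$ is recoverable.

Now suppose the integral converges. We adapt the $L^2$ martingale
argument from the theory of random coverings~\cite{Kah85}. Let $P_*$ be
the law of a Poisson process of rate $M$ on $\R^+$, with expectation
$\E_*$. For $s\in[0,1]$ let $P_s$ be the law of $Y+s$, and put
\[
 A_{n,s}=\big((0,s]\cup(G+s)\big)\cap(0,4^n+2].
\]
On the $\sigma$-algebra of the points in $(0,4^n+2]$, the density of
$P_s$ with respect to $P_*$ is
\[
 f_{n,s}=e^{M\,\mathrm{Leb}(A_{n,s})}\,1(\text{no point lies in }A_{n,s}).
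\]
Hence
\[
 1\le\E_*[f_{n,s}f_{n,s'}]
  =e^{M\,\mathrm{Leb}(A_{n,s}\cap A_{n,s'})}\le e^{M+MK(|s-s'|)} .
\]
Let $E_1=[0,\frac12)$ and $E_2=[\frac12,1]$. By the upper bound, the
martingales $\int_{E_i}f_{n,s}\,\dd s$ are bounded in $L^2(P_*)$. Their
$L^2$ limits $F_i$ are the densities of the measures
$\int_{E_i}P_s\,\dd s$. By the lower bound, $\E_*[F_1F_2]\ge1/4$, so
these two measures are not mutually singular.

If $M\rho$ were recoverable, Lemma~\ref{lem:hom} and (\ref{eq:scale})
would give one measurable function that equals $s$, $P_s$-almost surely,
for every $s$. The two measures would then be mutually singular. So
$M\rho$ is not recoverable.

For $\ell_n=1/n$ we have $K(u)=\log(1/u)+O(1)$, which gives the last
statement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $m>r$. Put $l=m-r+1\ge2$ and $\W=\sigma(\mu'_l,\ldots,\mu'_m)$. We
have $Z_m=|\tmu_{l:m}|\,\mu_{l:m}(\omega_m\ne\partial)$. So, by
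Lemma~\ref{lem:link}, $\tmu_{l:m}$ is recoverable exactly when $Z_m$ is
$\W$-measurable up to null sets. In particular (c) implies (a).

Assume (a). Then $\mu'_{m+1}$ is a function of the last $r$ NRMs and of
the pair
\[
 \left(\tilde T_{m+1}(\tilde S^{q_{m+1}}(\mu'_m)),\ \tmu_{m+1}\right).
\]
Given everything up to time $m$, the law of this pair depends only on
$\mu'_m$. This proves (b).

Assume (b). Let $D$ be the sum of the jumps of the points alive at time
$l-1$ but not at time $l$, and let $N=N_{m+1}$. The variables $D$, $N$
and $\tmu_{l:m}$ come from three disjoint sets of paths, so they are
independent. We have $N>0$, and $\PP(D>0)>0$ because the chain is
proper. Hence
\[
 g(z)=\E e^{-D/z}\qquad\text{and}\qquad h(z)=\E e^{-N/z}
\]
are bounded and strictly increasing.

The ratio $D/Z_m$ is a function of $\mu_{l-1:m}$, and $N/Z_m$ is a
function of $\mu_{m:m+1}$. By Lemma~\ref{lem:link}, the first is a
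function of $\mu'_{l-1},\ldots,\mu'_m$ and the second is a function of
$\mu'_m,\mu'_{m+1}$. By (b), they are conditionally independent given
$\W$. Conditioning first on $\tmu_{l:m}$, which determines $Z_m$ and
$\mu'_l,\ldots,\mu'_m$, we obtain
\begin{align*}
 0&=\Cov\left(e^{-D/Z_m},e^{-N/Z_m}\mid\W\right)
   =\Cov\left(g(Z_m),h(Z_m)\mid\W\right)\\
  &=\frac12\iint\left(g(z)-g(z')\right)\left(h(z)-h(z')\right)
     \pi(\dd z)\,\pi(\dd z'),
\end{align*}
where $\pi$ is the conditional law of $Z_m$ given $\W$. The integrand is
strictly positive for $z\ne z'$, so $\pi$ is almost surely a point mass.
This proves (c).

For (i), note that $\nu'_m\ge\nu_m$. So both measures satisfy
(\ref{eq:growth}), and Theorem~\ref{thm:growth} applies to $\tmu'_m$ and
$\tmu_m$. This gives (a) and (c) for $r=1$, and the step from (a) to (b)
did not use properness.

For (ii), every window measure is homogeneous with intensity
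$M_{l:m}\rho$, where $0<M_{l:m}<\infty$ by (\ref{eq:winmass}). By
Theorem~\ref{thm:exact}, all of them are recoverable if $I=\infty$, and
none is if $I<\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:net}]
Run the network independently for each innovation point, and call the
resulting atoms its family. The mean measure of their locations at a
node is bounded by a sum, over directed paths, of diffuse measures as in
Lemma~\ref{lem:normal}. By the Mecke formula, different families almost
surely never share a location. So this construction agrees with the
recursion, and the families are independent marks of a Poisson process.

Let $p\ge1$ bound the number of directed paths between two nodes. At
node $v$, the family of a jump $J$ has at most $p$ atoms, each of size
at most $pJ$. So the mean measure $\bar\nu$ of the jumps of $\tmu'_v$ is
finite away from zero. It dominates $\nu_v(\dd t,\X)$, and hence
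satisfies (\ref{eq:growth}). For bounded $f\ge0$ vanishing near zero,
Campbell's formula over families and Cauchy--Schwarz within each family
give
\[
 \Var\Big(\sum_{\text{jumps }J\text{ of }\tmu'_v}f(J)\Big)
 \le p\int f^2\,\dd\bar\nu .
\]
The first part of the proof of Theorem~\ref{thm:growth} now applies,
with the variance bound $pV(\epsilon)$ in place of $V(\epsilon)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:order}]
By (\ref{eq:winmass}), every window of length $r$ has mass parameter
$M+(r-1)(1-q)M$. Apply Theorems~\ref{thm:main} and~\ref{thm:gaps}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sing}]
Let $\PP$ govern the stationary chain, and let $\QQ$ be a Markov law of
order $r$ for the sequence $(\mu'_m)$. Put
\[
 h(z)=\E e^{-N_2/z},\qquad X_m=e^{-N_{m+1}/Z_m},\qquad Y_m=h(Z_m).
\]
Under $\PP$, $Y_m$ is the conditional mean of $X_m$ given everything up
to time $m$. By stationarity,
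\[
 \delta=\E\Var(Y_m\mid\mu'_{m-r+1},\ldots,\mu'_m)
\]
does not depend on $m>r$. Since $h$ is strictly increasing,
Theorem~\ref{thm:main} gives $\delta>0$.

We first estimate $Y_m$ from the normalized past. By
Lemma~\ref{lem:link}, the ratios $N_j/Z_1$ and $Z_j/Z_1$ for $j\le m$
are functions of $\mu'_1,\ldots,\mu'_m$. So is the unique root $z=z_m$
of
\[
 \frac1{m-1}\sum_{j=2}^me^{-zN_j/Z_1}=\E e^{-N_2}.
\]
The $N_j$, $j\ge2$, are {\it i.i.d.} The strong law at rational values
of $z/Z_1$, together with monotonicity in $z$, gives $z_m/Z_1\to1$. Put
$\hat Y_m=h(z_mZ_m/Z_1)$. Since $0\le zh'(z)\le1$, we have
$|\hat Y_m-Y_m|\le|\log(z_m/Z_1)|\to0$, $\PP$-almost surely.

Fix $[0,1]$-valued measurable versions of $\hat Y_m$ as a function of
$\mu'_1,\ldots,\mu'_m$, and of $X_m$ as a function of
$\mu'_m,\mu'_{m+1}$. Both are then defined under $\QQ$ as well. For
$m>r$, the Markov property of $\QQ$ gives a $[0,1]$-valued version $g_m$
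of $\E_\QQ[X_m\mid\mu'_1,\ldots,\mu'_m]$ that depends only on the last
$r$ NRMs. Define
\[
 A_n=\frac1n\sum_{m=r+1}^{r+n}(\hat Y_m-g_m)(X_m-g_m),\qquad
 U_n=\frac1n\sum_{m=r+1}^{r+n}(Y_m-g_m)^2 .
\]
Under $\QQ$, the summands of $A_n$ are bounded martingale differences,
so $A_n\to0$ almost surely. Under $\PP$, the terms
$(\hat Y_m-g_m)(X_m-Y_m)$ are bounded martingale differences and
$\hat Y_m-Y_m\to0$, so $A_n-U_n\to0$ almost surely.

Since $g_m$ depends only on the last $r$ NRMs, $\E U_n\ge\delta$. As
$U_n\le1$, the reverse Fatou lemma gives $\E\limsup U_n\ge\delta$. Now
divide the points of $\Pi$ into classes by the last time at which they
are alive, which is finite because $q<1$. These classes are independent,
and $\limsup U_n$ does not depend on any finite number of them. By
Kolmogorov's zero--one law it is constant. So the event
$\{\limsup A_n\ge\delta\}$, which depends only on the NRMs, has
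probability one under $\PP$ and zero under $\QQ$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dp}]
The $N_m$ are independent Gamma variables with shapes $M_m$ and a common
scale. They are independent of the $\mu_j$ and of the paths of their
atoms. Put $V_m=N_1+\cdots+N_m$, $\beta_m=N_m/V_m$ and $R_m=Z_m/V_m$.

The sum $V_m$ is independent of the proportions $(N_j/V_m)_{j\le m}$. By
induction, the $\beta_m$ are therefore independent, with the stated Beta
laws. Dividing $Z_m=s_mZ_{m-1}+N_m$ by $V_m$ gives the first recursion.
Since $N_m/Z_m=\beta_m/R_m$, Equation~(\ref{eq:nrm}) gives the second.
These recursions use only $(\mu'_{m-1},R_{m-1})$ and randomness
independent of the earlier pairs, so the pair is Markov. Finally
$R_m=\mu_{1:m}(\omega_m\ne\partial)$, and Lemma~\ref{lem:link} gives the
last statement.
\end{proof}

\end{document}
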